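\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Locally Trained ReLU Networks Sample from a Change-Point Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Sarkar estimate a regression function at a point by fitting a ReLU network to the $k$ nearest neighbours of that point. We ask what such a fit computes. The setting is an equispaced univariate design with Gaussian noise, and a network with a linear term and one hidden layer of fixed width $m$. Least squares spends the hidden units on noise, forming $\lfloor m/3\rfloor$ narrow spikes inside the neighbourhood. Each spike cuts the neighbourhood, and between the cuts the fit is asymptotically an ordinary regression line. For $m=3,4,5$, the position of the single cut is asymptotically a draw from the Bayesian posterior of a two-line change-point model, although the estimator uses no prior, no randomisation and no knowledge of the noise level. The extremes of the noise carry out the Gumbel-max trick. We also find the limit law whenever $3$ divides $m$. For every $m$, the error at the query point is $O_\P(n^{-\alpha/(2\alpha+1)})$ for H\"older smoothness $0<\alpha\le2$. This is the minimax rate, with no logarithmic factor and no constraint on the network. For $\alpha>1$, a Lipschitz constraint changes neither the rate nor the limit law.

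\medskip
\noindent\textbf{Keywords:} Change-point posterior; free-knot splines; Gumbel-max trick; $k$-nearest neighbours; ReLU networks.
\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y_i=f_0(i/n)+\sigma W_i,\qquad i=1,\dots,n,
\]
with independent standard normal $W_i$, and wish to estimate $f_0(x)$. Banerjee and Sarkar \cite{BS} fit a ReLU network by least squares to the $k$ observations nearest to $x$ and report its value at $x$. For random designs on manifolds and H\"older smoothness $\alpha\le1$, they prove that this attains the pointwise minimax rate up to logarithms.

Their proof bounds the error on the training points and carries it to $x$ through a Lipschitz constraint on the network. The second step costs the Lipschitz constant times the radius of the neighbourhood. It therefore cannot exploit smoothness above one, and it does not apply to the unconstrained five-unit network of their experiments. It also leaves open what the hidden units contribute to the estimate. A small example suggests an unexpected answer.

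\subsection{Three units fitted to a nearly flat signal}
\label{sec:example}

Give a network a linear term and three hidden units, with kinks at the design points $i-1$, $i$ and $i+1$. It can follow any line to the left of $i$, follow any other line to the right of $i$, and interpolate $Y_i$. Let $\mathrm{RSS}(i)$ be the residual sum of squares of the best pair of lines broken at $i$. If $f_0$ is nearly linear on the neighbourhood, the best network of this form approximately maximises
\begin{equation}\label{eq:heuristic}
-\frac{\mathrm{RSS}(i)}{2\sigma^2}+\frac{W_i^2}{2}
\end{equation}
over $i$. The first term is a change-point log-likelihood. The second has a tail close to $e^{-y}$, so its maxima over long blocks behave like independent standard Gumbel variables. Maximising a log-likelihood plus Gumbel noise is a known way to sample from the normalised likelihood.

This is only a heuristic. The best spike may cover several observations, further units can modify it at any scale, and a Lipschitz constraint excludes it altogether. It does raise two questions.
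\begin{itemize}
\item Is the fit still accurate at $x$ when its units are free to chase noise?
\item Does the least squares network really sample its breakpoint from a posterior?
\end{itemize}
We answer both in the affirmative, the first for every width and the second for widths three to five.

\subsection{Related Works}

Redundant hidden units are known to fit noise. Fukumizu \cite{Fu} proves a $\log n$ lower bound for the likelihood ratio of over-realisable networks, and Hagiwara \cite{Ha} bounds their training and in-sample errors. Hayasaka, Kitahara and Usui \cite{HKU} find non-normal limits for redundant parameters in simplified models. For free-knot splines, Shen, Han and Han \cite{SHH} show that the minimax total squared error changes from $\log\log n$ to $\log n$ once there are enough knots to form a spike. For continuous linear splines that number is three. We use their observation that continuity ties a short piece to its neighbours. These works describe the overfitting. Our concern is the part of the fit that remains away from the spikes, which makes only an $O_\P(1)$ contribution to the log-likelihood.

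Local guarantees for least squares have been obtained by perturbing the minimiser. Schmidt-Hieber and Zamolodtchikov \cite{SZ} treat the Lipschitz class, and \cite{Sup} studies sup-norm rates more generally, including examples with narrow ReLU networks. A sup-norm bound has to cover the spikes. We instead show that they miss the query point, and for this we need the distribution of their positions.

Sampling by Gumbel perturbation is classical \cite{Ye}. Its Poisson-process form is used in \cite{MTM}, and the version that perturbs each coordinate separately is called perturb-and-MAP \cite{PY}. In those methods the user adds the perturbation. Gumbel limits for Gaussian scan statistics are usually derived from exact tail expansions, as in \cite{SV}. We avoid such expansions by using Ehrhard's inequality \cite{Eh}, together with a one-sided tail comparison in the spirit of Ylvisaker \cite{Yl}.

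\subsection{Our Contributions}

\begin{table}[ht]
\centering\small
\caption{Pointwise guarantees for the locally trained ReLU network.}
\label{tab}
\begin{tabular}{lll}
\toprule
 & Banerjee and Sarkar \cite{BS} & this paper\\
\midrule
design & random, on a manifold & equispaced, univariate\\
network & deep, sparse, bounded weights & one hidden layer, free weights\\
Lipschitz constraint & required & not required\\
smoothness & $\alpha\le1$ & $\alpha\le2$\\
rate & mean square, with a logarithm & in probability, no logarithm\\
limit law & none & explicit if $m\le5$ or $3\mid m$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the two settings. We prove the following.
\begin{enumerate}
\item For every width $m$, the estimate is asymptotically a regression line fitted to a random part of the neighbourhood, and it attains the minimax rate (Theorem~\ref{thm:rate}). For $\alpha\le1$ the rate also holds without the linear term, which is the univariate ReLU model in the experiments of \cite{BS}.
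\item For $m=3,4,5$ the cut is asymptotically a posterior draw. For $m=3r$ the $r$ cuts are asymptotically a perturb-and-MAP draw (Theorem~\ref{thm:law}).
\item For these widths, the limiting error is that of the $k$-nearest-neighbour average plus an independent non-zero term (Corollary~\ref{cor:knn}).
\end{enumerate}
The proofs are in the appendices.

\section{The Localized Estimator}
\label{sec:setup}

The query $x$ is a design point in a fixed compact subset of $(0,1)$. The number $k$ is odd, so the neighbourhood $N_k(x)$ is centred at $x$. For $K\in(0,\infty]$, let $\F_m^K$ consist of the functions
\[
z\mapsto b_0+b_1z+\sum_{j=1}^m c_j(a_jz+d_j)_+
\]
with Lipschitz constant at most $K$ on $[0,1]$. Let $\F_m^{\rm plain}\subset\F_m^\infty$ be the subclass with $b_1=0$. The width $m$ is fixed, and
\[
r=\lfloor m/3\rfloor .
\]
A \emph{$T$-fit} over a class is a member whose residual sum of squares on $N_k(x)$ is within $2\sigma^2T$ of the infimum. Exact least squares is the case $T=0$.

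\begin{assumption}\label{ass}
For fixed $0<\alpha\le2$ and $L_0<\infty$, there is an affine function $h_0$, constant if $\alpha\le1$, such that $|f_0(z)-h_0(z)|\le L_0|z-x|^\alpha$. Also $k\to\infty$ and $k=O(n^{2\alpha/(2\alpha+1)})$. One of the following holds.
\begin{itemize}
\item[(U)] $K=\infty$.
\item[(L)] $K<\infty$, $|h_0'|\le K_0$ and $k\ge n^{2/3+\gamma}$, for fixed $K_0<K$ and $\gamma>0$.
\end{itemize}
\end{assumption}

The functions $f_0$ and $h_0$ may depend on $n$. The optimal size $k\asymp n^{2\alpha/(2\alpha+1)}$ is allowed in (U) for every $\alpha$, and in (L) for every $\alpha>1$.

Relabel the neighbours as $1,\dots,k$, so that $x$ becomes $(k+1)/2$. Subtract $h_0$ from the data and from the networks, and divide by $\sigma$. The networks become the class $\G_m$ of continuous functions on $[0,k]$ that are affine between consecutive points of some list
\[
0=t_0\le t_1\le\dots\le t_m\le t_{m+1}=k .
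\]
We call $t_1,\dots,t_m$ the \emph{knots} and put $\Delta_j=t_{j+1}-t_{j-1}$. Under (U) set $w=1$. Under (L) set $w=\lceil n^{2/3}\rceil$; the slopes in $\G_m$ are then confined to an interval $[-\kappa_-,\kappa_+]$ with $\kappa_\pm\asymp w^{-3/2}$. Up to logarithms, $w$ is the width of the narrowest useful spike.

The normalised data have a mean vector $\mu\in\R^k$ with $\|\mu\|^2\le L_0^2\sigma^{-2}k(k/n)^{2\alpha}=O(1)$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{eq:contig}
\P_\mu(E)\le e^{\|\mu\|^2/2}\,\P_0(E)^{1/2}.
\end{equation}
We therefore state the lemmas and propositions for $\mu=0$, when the data form a standard normal vector $W\in\R^k$. With unnormalised Euclidean norms and inner products on $\{1,\dots,k\}$, least squares maximises the \emph{gain}
\[
Q(g)=\ip Wg-\tfrac12\|g\|^2,\qquad\text{with supremum}\quad Q_m^*=\sup_{g\in\G_m}Q(g).
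\]
A $T$-fit over $\F_m^K$ corresponds to a $g\in\G_m$ with $Q(g)\ge Q_m^*-T$.

We use the scales
\[
L=\log k,\quad \lambda=\log\log k,\quad \Lambda=k/w,\quad M=\lceil e^{\lambda^2}\rceil,\quad
\rho_l=M^l\lfloor k/M^5\rfloor\quad(0\le l\le4).
\]
The number $M$ exceeds every power of $L$ and is smaller than every positive power of $\Lambda$, and $\log\Lambda\asymp L$. Constants $c,C$ do not depend on $n$. We write w.h.p.\ for ``with probability tending to one''.

\section{Rate Optimal Results: Every Width}
\label{sec:rate}

We analyse the gain at three orders. Order $\log k$ fixes the number of spikes. Order $\log\log k$ keeps the remaining knots close to a spike or to an end of the neighbourhood. Order one decides where the spikes go.

\subsection{Counting the spikes}

Fix a sufficiently large constant $H$. Let $A\subset[0,k]$ contain $0$, $k$ and at most $m$ other points, and let $1\le b\le k$. Let $V(A,b)$ be the set of continuous piecewise affine $v$ with $m$ knots, and no restriction on slopes, such that
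\[
\|v\|=1,\qquad \max_{1\le i\le k}v(i)^2\le H/b,\qquad
\operatorname{dist}(t_j,A)\le H(\Delta_j+b)\quad(1\le j\le m).
\]
Such a function can have narrow features only near $A$.

\begin{lemma}[Anchored functions]\label{lem:anchor}
For every fixed $S\subset\{1,\dots,k\}$ and every $y\ge0$,
\[
\P\Big(\sup_{v\in V(A,b)}\tfrac12\ip{W\one_S}{v}^2>y\Big)\le C\big\{(1+y)\log(ek/b)\big\}^Ce^{-y}.
\]
\end{lemma}

For $2\le j\le m-1$, call $(t_{j-1},t_j,t_{j+1})$ a \emph{triple}, with centre $t_j$ and span $\Delta_j$. Go through the triples in order of increasing span, and keep a triple if it shares no index with one already kept. The kept triples are the \emph{spikes} of the function. There are at most $r$ of them.

\begin{lemma}[Number and width of the spikes]\label{lem:spikes}
Fix $T$. W.h.p., every $T$-fit has exactly $r$ spikes, each of span at most $wM$. Their centres are more than $2\rho_4$ from each other and from $0$ and $k$, and more than $2\rho_2$ from every multiple of $\rho_3$.
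\end{lemma}

\subsection{The gain of a single spike}

Let $I\subset(0,k)$ be a closed interval with integer endpoints and length $\ell\in[\rho_0,\rho_3]$. For $q\in\{3,4,5\}$, put
\[
Z_q(I)=\sup\{Q(s):s\in\G_q,\ s=0\text{ outside }I\}.
\]
The law of $Z_q(I)$ does not depend on the position of $I$, and intervals with disjoint interiors give independent variables.

\begin{proposition}[Exponential tail of rate one]\label{prop:tail}
Let $Z=\max_q\{Z_q(I)+\beta_q\}$, where $q$ ranges over a non-empty subset of $\{3,4,5\}$ and the $\beta_q\in[0,C\lambda]$ are deterministic. There is $a=\log\Lambda+O(\lambda)$ with $\P(Z>a)=\ell/k$, and for every fixed $y\in\R$,
\begin{equation}\label{eq:exp}
(k/\ell)\,\P(Z>a+y)\to e^{-y}
\end{equation}
uniformly in $\ell$ and $(\beta_q)$. When $Z=Z_q(I)$, write $a_q(\ell)$ for $a$. Then also
\begin{equation}\label{eq:plant}
\P\big(Z_q(I)>a_q(\ell)-y\big)\le C(\ell/k)e^{y}\qquad\text{for all }y\ge0 .
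\end{equation}
\end{proposition}

The proof identifies neither the shape of the best spike nor the exact value of $a$. Only the rate in \eqref{eq:exp} enters the limit law.

\subsection{Separating the spikes from the lines}

\begin{lemma}[Value of one more knot]\label{lem:more}
If $m\ge1$, then $Q_m^*\ge Q_{m-1}^*+c\lambda$ w.h.p.
\end{lemma}

A knot far from all spikes and both ends turns out to earn less than this, so a good fit has no such knot. To state the consequence, define the \emph{cells} $J_j=[(j-1)\rho_3,j\rho_3]$. Call $\mathbf j=(j_1,\dots,j_r)$ \emph{admissible} if $0,j_1\rho_3,\dots,j_r\rho_3,k$ increase with gaps of at least $\rho_4$. These points cut $(0,k]$ into $r+1$ segments. Let $\mathcal P_{\mathbf j}$ be the space of vectors that are affine on each segment, with no continuity requirement, and let $\Pi_{\mathbf j}$ be the orthogonal projection onto it. Put
\[
D_k(\mathbf j)=\tfrac12\|\Pi_{\mathbf j}W\|^2,\qquad
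\Gamma_q=\sup\{Q(s):s\in\G_q,\ s=0\text{ on }[\rho_2,k-\rho_2]\}.
\]
An \emph{allocation} is a vector $\mathbf q=(q_0,\dots,q_r)$ of non-negative integers with sum $m$ and $q_1,\dots,q_r\ge3$. Define
\[
F(\mathbf q,\mathbf j)=\Gamma_{q_0}+\sum_{i=1}^rZ_{q_i}(J_{j_i})+D_k(\mathbf j).
\]

\begin{proposition}[Additive form of the gain]\label{prop:add}
Fix $T$. The following hold w.h.p., with deterministic $o(1)$ terms. First, $Q_m^*=\max F+o(1)$, the maximum being over allocations and admissible tuples. Second, every $T$-fit $g$ has an associated pair $(\mathbf q,\mathbf j)$ such that $q_i$ of its knots lie in $J_{j_i}$ and the remaining $q_0$ lie within $\rho_2$ of $\{0,k\}$. Outside these cells and end zones, $g$ equals a vector $\tilde p\in\mathcal P_{\mathbf j}$ satisfying
\begin{equation}\label{eq:add}
Q(g)\le F(\mathbf q,\mathbf j)-\tfrac12\|\tilde p-\Pi_{\mathbf j}W\|^2+o(1).
\end{equation}
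\end{proposition}

This is the rigorous form of \eqref{eq:heuristic}.

\subsection{From the spikes to the query point}

For $\tau=(\tau_1<\dots<\tau_r)$, cut the relabelled neighbourhood at $k\tau_1,\dots,k\tau_r$. Let $\tilde f_\tau(x)$ be the value at $x$ of the least squares line fitted to the original responses in the segment containing $x$.

\begin{theorem}[Shape of the fit and pointwise rate]\label{thm:rate}
Let Assumption~\ref{ass} hold, and fix $m\ge0$, $T>0$ and $\varepsilon>0$. There are $\delta>0$, $C<\infty$ and $\eta_n\to0$ such that the following holds with probability at least $1-\varepsilon$ for all large $n$. For every $T'\le T$ and every $T'$-fit $g$ over $\F_m^K$, there is $\tau\in(0,1)^r$ such that:
\begin{enumerate}
\item[(a)] The points $0,\frac12,1,\tau_1,\dots,\tau_r$ are pairwise at least $\delta$ apart. Every knot is within $\eta_nk$ of one of $0,k\tau_1,\dots,k\tau_r,k$, and each $k\tau_i$ has at least three knots that close.
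\item[(b)] $|g(x)-\tilde f_\tau(x)|\le C\sigma\sqrt{(T'+\eta_n)/k}$.
\item[(c)] $|g(x)-f_0(x)|\le C\sigma/\sqrt k$.
\end{enumerate}
If $\alpha\le1$, then (a) and (c) also hold for $T$-fits over $\F_m^{\rm plain}$.
\end{theorem}

With $k\asymp n^{2\alpha/(2\alpha+1)}$, part (c) gives the error $O_\P(n^{-\alpha/(2\alpha+1)})$, which is the pointwise minimax rate \cite{St}. For $m\ge3$ this could not have been deduced from a bound on the in-sample error. The proof of Lemma~\ref{lem:spikes} shows that the average squared error over the neighbourhood is at least of order $(\log k)/k$, which exceeds the squared error at $x$.

\section{The Limit Law}
\label{sec:law}

\subsection{Posterior sampling by least squares}

Suppose that the rescaled signal converges uniformly on $[0,1]$ to a continuous function:
\begin{equation}\label{eq:signal}
\frac{\sqrt k}{\sigma}\,(f_0-h_0)\Big(x+\big(u-\tfrac12\big)\frac kn\Big)\to\theta(u).
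\end{equation}
For example, if $f_0\in C^2$ is fixed, $x\to x_0$ and $k\sim\kappa n^{4/5}$, then $\theta(u)=\kappa^{5/2}f_0''(x_0)(u-\frac12)^2/(2\sigma)$.

Let $\mathsf Y_k(u)$ be $k^{-1/2}$ times the sum of the first $\lfloor ku\rfloor$ normalised responses. Its limit $\mathsf Y$ satisfies $d\mathsf Y=\theta\,du+dB$, with $B$ a Brownian motion. For $\mathbf u=(u_1<\dots<u_r)$, let $(e_j)$ be an orthonormal basis of the functions in $L^2[0,1]$ that are affine on each segment cut out by $\mathbf u$. Put
\[
p_{\mathbf u}=\sum_je_j\int e_j\,d\mathsf Y,\qquad D(\mathbf u)=\tfrac12\int_0^1p_{\mathbf u}^2 .
\]
Finally, let $\{(U_i,E_i)\}$ be a Poisson process on $(0,1)\times\R$ with intensity $du\,e^{-y}dy$, independent of $\mathsf Y$.

\begin{theorem}[Limit law]\label{thm:law}
Let Assumption~\ref{ass} and \eqref{eq:signal} hold, and suppose that $m\le5$ or $3\mid m$. Let $\hat g$ be a measurable $T_n$-fit over $\F_m^K$ with $T_n\to0$, and let $\hat\tau$ be its vector of cuts from Theorem~\ref{thm:rate}. Then
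\[
\Big(\mathsf Y_k,\ \hat\tau,\ \frac{\sqrt k}{\sigma}\big\{\hat g(x)-f_0(x)\big\}\Big)
\ \Longrightarrow\ \big(\mathsf Y,\ \tau,\ p_\tau(\tfrac12)\big),
\]
where $\tau=(U_{i_1}<\dots<U_{i_r})$ is the almost surely unique maximiser of
\begin{equation}\label{eq:pam}
D(U_{i_1},\dots,U_{i_r})+E_{i_1}+\dots+E_{i_r}.
\end{equation}
In particular, for $m=3,4,5$,
\begin{equation}\label{eq:post}
\P(\tau\in du\mid\mathsf Y)=\frac{e^{D(u)}\,du}{\int_0^1e^{D(v)}\,dv}.
\end{equation}
\end{theorem}

To interpret \eqref{eq:post}, model the signal as two unrelated lines with a break at $u$. Give $u$ the uniform prior. Given $u$, give the four coefficients the Jeffreys prior, that is, Lebesgue measure in orthonormal coordinates. The marginal likelihood is then proportional to $e^{D(u)}$, whose finite-sample counterpart is $\exp\{-\mathrm{RSS}(ku)/(2\sigma^2)\}$ up to a factor free of $u$. So $\tau$ is a posterior draw, and $p_\tau(\frac12)$ is the posterior mean given that draw.

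The exact least squares estimator is a function of the data alone and does not know $\sigma$. Its apparent randomisation comes from the extremes of the noise, which are asymptotically independent of the partial sums. Those extremes also supply the correct factor $1/(2\sigma^2)$. The limit is the same under (U) and (L), although the spikes have width $n^{o(1)}$ in the first case and $n^{2/3+o(1)}$ in the second.

\subsection{The flat signal revisited}

The normalised error of the $k$-nearest-neighbour average converges to $\mathsf Y(1)$. For $m\le2$ there is no cut and $p_\tau(\frac12)=\mathsf Y(1)$, so the network is asymptotically equivalent to that average. Wider networks differ from it as follows.

\begin{corollary}[Comparison with the local average]\label{cor:knn}
In Theorem~\ref{thm:law} with $m\ge3$, we have $p_\tau(\frac12)=\mathsf Y(1)+\xi$, where $\xi$ is independent of $\mathsf Y(1)$ and almost surely non-zero. If $\int\theta=0$, then
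\[
\P\big(|p_\tau(\tfrac12)|\le t\big)<\P\big(|\mathsf Y(1)|\le t\big)\qquad\text{for every }t>0 .
\]
\end{corollary}

On a given neighbourhood, then, the network can improve on the average only by reducing its bias. Where the average is asymptotically unbiased, the network is strictly less concentrated about the truth.

\subsection{Scope of the results}

The results concern global minimisers and near-minimisers, which a local optimiser need not find. They hold in probability and in law, and we make no claim about moments. The argument for spare knots compares terms of order $\log\log k$, so convergence may be slow. We have not identified the limit law for $m\ge7$ with $3\nmid m$, or for $\F_m^{\rm plain}$. Random designs, several covariates and deeper networks are not covered.

\begin{thebibliography}{99}\small
\bibitem{BS} B. Banerjee and S. Sarkar. Training neural networks to be locally adaptive. arXiv:2611.22198, 2026.
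\bibitem{Eh} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 1983.
\bibitem{Fu} K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. \emph{Ann. Statist.} 31, 2003.
\bibitem{Ha} K. Hagiwara. On the problem in model selection of neural network regression in overrealizable scenario. \emph{Neural Comput.} 14, 2002.
\bibitem{HKU} T. Hayasaka, M. Kitahara and S. Usui. On the asymptotic distribution of the least-squares estimators in unidentifiable models. \emph{Neural Comput.} 16, 2004.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{MTM} C. Maddison, D. Tarlow and T. Minka. A* sampling. \emph{NeurIPS}, 2014.
\bibitem{PY} G. Papandreou and A. Yuille. Perturb-and-MAP random fields. \emph{ICCV}, 2011.
\bibitem{SZ} J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli} 30, 2024.
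\bibitem{SHH} Y. Shen, Q. Han and F. Han. On a phase transition in general order spline regression. arXiv:2004.10922, 2020.
\bibitem{SV} D. Siegmund and E. S. Venkatraman. Using the generalized likelihood ratio statistic for sequential detection of a change-point. \emph{Ann. Statist.} 23, 1995.
\bibitem{St} C. J. Stone. Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1980.
\bibitem{Sup} Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.
\bibitem{Ye} J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psych.} 15, 1977.
\bibitem{Yl} D. Ylvisaker. A note on the absence of tangencies in Gaussian sample paths. \emph{Ann. Math. Statist.} 39, 1968.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:rate}}

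We use Dudley's entropy bound, Sudakov's minoration and Gaussian concentration in their standard forms \cite{LT}. We also use the following consequence of Ehrhard's inequality \cite{Eh}: \emph{if $Z$ is a convex function of a standard normal vector, then $z\mapsto\Phi^{-1}(\P(Z\le z))$ is concave.}

If $h$ is affine on an interval $I\subset[0,k]$ of length $|I|\ge4$, then
\begin{equation}\label{eq:affine}
\sup_I|h|+|I|\,|h'|\le C|I|^{-1/2}\|h\one_I\|.
\end{equation}
Similarly, an affine function on $N\ge1$ consecutive integers satisfies $\max h^2\le CN^{-1}\sum h^2$ there.

For an integer interval $I$, let $\Pi_I$ project onto the vectors that are affine on $I$ and zero elsewhere. Let $\Omega$ be the event that $\|\Pi_IW\|^2\le30L$ for all $I$. A union bound gives $\P(\Omega^c)\le k^{-10}$. On $\Omega$, every piecewise affine $h$ with a bounded number of pieces, continuous or not, satisfies
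\begin{equation}\label{eq:omega}
|\ip Wh|\le C\sqrt L\,\|h\|.
\end{equation}
For such $h$, on $\Omega$, we draw three consequences.
\begin{itemize}
\item If $Q(h)\ge-T$, then $\|h\|\le C\sqrt L$.
\item If $\|h\|\le1$, then $Q(h)\le C\sqrt L$.
\item If $\|h\|\le C\sqrt L$, a piecewise affine change of norm at most $M^{-1/3}$ alters $Q(h)$ by $o(1)$.
\end{itemize}
Under (L), suppose that $\|h\|\le C\sqrt L$ and that the slopes of $h$ leave the permitted interval by at most $w^{-3/2}/M$. Multiplying $h$ by $1-C/M$ restores the constraint, at a cost of $o(1)$ in gain. We call this \emph{shrinking}.

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Put $H_0=\log(ek/b)$. We first show that, for $0<\epsilon<1/2$, the set $V(A,b)$ is covered by $(CH_0/\epsilon)^C$ balls of radius $\epsilon$.

Call a piece $P=(t_{j-1},t_j]\cap\mathbb Z$ of $v$ \emph{heavy} if $\|v\one_P\|\ge\epsilon$. Let $P$ be heavy, with $N$ points. Then $N\ge\epsilon^2b/H$ and $t_j-t_{j-1}\le2N$. We claim that $P$ lies within $CN/\epsilon^2$ of $A$. This is clear for the first and last pieces. For any other piece, suppose that both neighbouring intervals have length at least $C_1N/\epsilon^2$. By \eqref{eq:affine} and continuity, $|v|\le C\epsilon/\sqrt{C_1N}$ at $t_{j-1}$ and $t_j$, and hence on $P$. For large $C_1$ this contradicts heaviness. So $\min(\Delta_{j-1},\Delta_j)\le CN/\epsilon^2$, and the claim follows from the definition of $V(A,b)$.

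If $2^d\le N<2^{d+1}$, move the endpoints of $P$ inwards to a grid of mesh $\max(1,\lfloor\epsilon^22^d/8\rfloor)$. This deletes at most $\epsilon^2N$ points, on which $v^2\le C/N$. Delete all non-heavy pieces as well. The total change in $v$ has norm at most $C\epsilon$.

There are at most $C\{H_0+\log(1/\epsilon)\}$ possible values of $d$. For each, the claim leaves at most $C\epsilon^{-4}$ choices for each endpoint. Hence $v$ is within $C\epsilon$ of one of $(CH_0/\epsilon)^C$ linear spaces of dimension at most $2m+2$. Covering their unit balls and rescaling $\epsilon$ gives the covering bound.

We may assume $u=\sqrt{2y}\ge2$. Take $\epsilon=c(uH_0)^{-2}$. Multiplication by $\one_S$ is a contraction. So, by Dudley's bound, the expected supremum of $\ip{W\one_S}v$ over the part of $V(A,b)$ in one ball is at most $C\epsilon\sqrt{\log(CH_0/\epsilon)}\le1/u$. By concentration, this supremum exceeds $u$ with probability at most $e^{-(u-1/u)^2/2}\le e^{1-y}$. Sum over the balls and use the symmetry of $V(A,b)$.
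\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spikes}]
We may assume $r\ge1$.

\emph{Step 1: anchoring.} Let $g\in\G_m$ with $\|g\|\ge1$. Let $A$ consist of $0$, $k$ and, for each spike, one point within $\max(\text{span},w)$ of its centre. We claim that
\begin{equation}\label{eq:inV}
g/\|g\|\in V(A,w).
\end{equation}
Every triple shares an index with a spike of no larger span, so $\operatorname{dist}(t_j,A)\le3\Delta_j+w$. For $j=1$ and $j=m$ the same bound holds because $0,k\in A$. The bound on $\max_ig(i)^2$ is trivial under (U). Under (L), $g$ changes by at most $Cw^{-1/2}$ over $w$ consecutive indices. So either $\max_i|g(i)|\le2Cw^{-1/2}$, or $\|g\|^2\ge w\max_ig(i)^2/4$. This proves \eqref{eq:inV}.

\emph{Step 2: a lower bound on the gain.} There are $c\Lambda/L$ triangular functions of unit norm and half-width $\lceil wL\rceil$ with disjoint supports. Their multiples by numbers of size $O(\sqrt L)$ satisfy the slope constraint. For such a function $h$ and $z\asymp L$,
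\begin{equation}\label{eq:hat}
\P\big(Q(\sqrt{2z}\,h)>z\big)=\P\big(\ip Wh>\sqrt{2z}\big)\ge ce^{-z}/\sqrt L .
\end{equation}
Take $z=\log\Lambda-2\lambda$. By independence, w.h.p.\ at least $r$ of these functions achieve a gain above $z$, so $Q_m^*\ge r\log\Lambda-C\lambda$. By \eqref{eq:omega}, every $T$-fit then has $\|g\|^2\ge cL$.

\emph{Step 3: counting.} Suppose that a $T$-fit violates the conclusion. Round each centre down to a multiple of $w$, or to a multiple of $wM$ if its span exceeds $wM$. The resulting set $A$ lies in a deterministic family of at most $C\Lambda^r/M$ sets. Indeed, a missing spike saves a factor $\Lambda$, a wide spike saves a factor $M$, and each forbidden position has relative frequency $O(1/M)$. Since $Q(g)\le\frac12\ip W{g/\|g\|}^2$, Lemma~\ref{lem:anchor} and \eqref{eq:inV} bound the probability of a violation by
\[
C\Lambda^rM^{-1}L^Ce^{-r\log\Lambda+C\lambda}+o(1)=o(1).\qedhere
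\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Put $\nu=\log(k/\ell)$, so that $\nu\asymp\lambda^2$. Write $\zeta(s)=\ip Ws/\|s\|$.

\emph{Step 1: a rough tail.} A competitor $s$ for $Z_q(I)$ has at most five knots, which we may list inside $I$. It therefore has one spike, centred in $I$. Apply \eqref{eq:inV} and Lemma~\ref{lem:anchor} with $q$ in place of $m$, and sum over the $O(\ell/w)$ rounded centres. For $0\le z\le CL$ this gives
\begin{equation}\label{eq:zeta}
\P\Big(\sup_{\|s\|\ge1}\tfrac12\zeta(s)^2>z\Big)\le L^C(\ell/w)e^{-z}.
\end{equation}
Competitors with $\|s\|\le1$ gain at most $C\sqrt L$ on $\Omega$. In the other direction, $I$ supports $c\ell/(wL)$ disjoint triangular functions satisfying \eqref{eq:hat}. Since $\ell/w=\Lambda e^{-\nu}$ and $\beta_q=O(\lambda)$, we obtain
\begin{equation}\label{eq:rough}
\log\P(Z>\log\Lambda+y)=-\nu-y+O(\lambda),\qquad|y|\le2\nu/3 .
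\end{equation}

\emph{Step 2: proof of \eqref{eq:exp}.} The variable $Z$ is a supremum of affine functions of $W$, so $\psi(z)=\Phi^{-1}(\P(Z\le z))$ is concave. In particular $\psi$ is continuous inside the range of \eqref{eq:rough}. Hence $a$ exists and equals $\log\Lambda+O(\lambda)$. Because $\lambda=o(\nu)$, \eqref{eq:rough} gives
\[
\psi(a+\nu u)/\sqrt{2\nu}\to\sqrt{1+u},\qquad|u|\le\tfrac12 .
\]
These functions of $u$ are concave and their limit is differentiable. Their difference quotients over intervals shrinking to $0$ therefore tend to $1/2$. Thus
\[
\psi(a)\sim\sqrt{2\nu},\qquad \psi(a+y)-\psi(a)=\{y+o(1)\}/\sqrt{2\nu}.
\]
Mills' ratio now gives \eqref{eq:exp}. The argument applies to any sequence of values of $\ell$ and $(\beta_q)$, which gives uniformity.

\emph{Step 3: proof of \eqref{eq:plant}.} We may assume $y\le\nu$. Let $\hat s(W)$ be a Borel choice of maximiser of $Q$ over the closure in $\R^k$ of the set of competitors. Let $E$ be the part of $\Omega$ on which $Z>a-y$ and the supremum in \eqref{eq:zeta} is at most $\log\Lambda+\nu$. By \eqref{eq:zeta},
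\[
\P(Z>a-y)\le\P(E)+o(e^{-\nu}).
\]
On $E$ we have $\|\hat s\|>1$ and $Z=\frac12\zeta(\hat s)^2-\frac12\{\zeta(\hat s)-\|\hat s\|\}^2$. It follows that $\zeta(\hat s)^2=2\log\Lambda+O(\nu)$ and $\|\hat s\|=\zeta(\hat s)+O(\sqrt\nu)$. So both $\|\hat s\|^2$ and $\ip W{\hat s}$ equal $2\log\Lambda+O(\sqrt{L\nu})$.

Put $\eta=(y+1)/(2\log\Lambda)$ and $\Theta(W)=W+\eta\hat s(W)$. Since $\nu^3=o(L)$, on $E$ and for large $k$,
\[
Z(\Theta(W))\ge Z(W)+\eta\|\hat s\|^2>a,\qquad \tfrac12\|\Theta(W)\|^2\le\tfrac12\|W\|^2+y+2 .
\]
Adding the optimality inequalities at $W$ and $W'$ gives $\ip{W-W'}{\hat s(W)-\hat s(W')}\ge0$. Hence $\Theta$ does not decrease distances, and so does not decrease Lebesgue measure. Comparing Gaussian densities,
\[
e^{-\nu}=\P(Z>a)\ge\P\big(W\in\Theta(E)\big)\ge e^{-y-2}\,\P(E).\qedhere
\]
\end{proof}

The next bound will be used twice.

\begin{lemma}\label{lem:first}
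Let $I_1,\dots,I_r$ be intervals of length $\ell$ as in Proposition~\ref{prop:tail}, with disjoint interiors, and put $X_i=Z_{q_i}(I_i)-a_{q_i}(\ell)$. Let $G\ge0$ be independent of $(X_i)$, with $\P(G>y)\le R(1+y)^Ce^{-y}$ for some $R\ge1$ and all $y\ge0$. For fixed $T_1>0$, all $G_0\ge1$ and all $y_0\ge-T_1$,
\[
\P\Big(\max_iX_i\le T_1,\ G\le G_0,\ \sum_iX_i+G\ge y_0\Big)\le C(T_1)\,R\,G_0^C\,(\ell/k)^re^{-y_0}.
\]
\end{lemma}

\begin{proof}
Split the event according to the integer parts $x_i$ of $X_i$ and $d$ of $G$. They satisfy $x_i\le T_1$, $0\le d\le G_0$ and $\sum x_i+d\ge y_0-r-1$. This leaves at most $C(T_1)G_0^{r+1}$ cases. By \eqref{eq:plant}, $\P(X_i\ge x_i)\le C(T_1)(\ell/k)e^{-x_i}$. Multiply these bounds by the bound for $\P(G\ge d)$ and sum over the cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:more}]
Work on $\Omega$. Choose $g\in\G_{m-1}$ with $Q(g)\ge\max(Q_{m-1}^*-1,0)$, and put $u_i=w\Lambda^{i/m}$. For some $1\le i\le m$, the interval $(u_{i-1},u_i)$ contains no knot of $g$. Let $h_t$ be the unit vector proportional to $(t-\cdot)_+$, where $t$ ranges over the powers of two in $[u_{i-1}\Lambda^{1/(3m)},u_{i-1}\Lambda^{2/(3m)}]$. Splitting the inner product at $u_{i-1}$ and using \eqref{eq:affine},
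\[
|\ip g{h_t}|\le C\|g\|\big(\sqrt{u_{i-1}/t}+\sqrt{t/u_i}\big)\le C\sqrt L\,\Lambda^{-1/(6m)}.
\]
There are at least $cL$ such vectors $h_t$, at mutual distance at least $c$. By Sudakov's minoration and concentration, $\max_t\ip W{h_t}\ge c_1\sqrt\lambda$ w.h.p., simultaneously for the $m$ values of $i$. For the maximising $t$, the function $g+c_1\sqrt\lambda\,h_t$ has $m$ knots and gain at least $Q(g)+c_1^2\lambda/2-o(1)$. Under (L) the added slope is $O(\sqrt\lambda\,t^{-3/2})\le w^{-3/2}/M$, so shrinking applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:add}]
Work on $\Omega$ and on the event of Lemma~\ref{lem:spikes}. We may assume $T>0$. Let $g$ be a $T$-fit.

\emph{Step 1: decomposition.} Call $0$, $k$ and the $r$ spike centres the \emph{sites}. At most two knots belong to no spike, and all the others are within $wM\le\rho_0$ of a site. So for some $l\in\{0,1,2\}$, no knot has its distance to the sites in $(\rho_l,\rho_{l+1}]$. Call a knot \emph{attached} if this distance is at most $\rho_l$, and \emph{idle} otherwise. The \emph{core} of a site is the convex hull of the site and the knots attached to it.

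Let $p=g$ outside the cores. On an interior core, let $p$ interpolate linearly between the values at its ends. On an end core, let $p$ continue the adjacent piece. Then
\[
g=p+s_0+s_1+\dots+s_r,
\]
where $s_0$ is supported on the two end cores and $s_i$ on the $i$th interior core. Let $q_i$ count the knots in the corresponding cores, so that $3\le q_i\le5$ for $i\ge1$.

Since there are at most two idle knots, each of them, and each core endpoint facing away from $\{0,k\}$ or belonging to an interior core, borders a piece of length at least $\rho_{l+1}/2$. On these pieces $p=g$, so \eqref{eq:affine} gives
\begin{equation}\label{eq:psup}
\sup|p|\le C\rho_{l+1}^{-1/2}\min(\|p\|,\|g\|).
\end{equation}
Hence $p$ has norm at most $C\sqrt{L/M}$ on any set of $O(\rho_l)$ indices. It follows that $\ip p{s_i}=o(1)$ and
\begin{equation}\label{eq:split}
Q(g)=Q(p)+\sum_{i=0}^rQ(s_i)+o(1).
\end{equation}

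Under (U) we have $s_i\in\G_{q_i}$. Under (L) we arrange this while preserving \eqref{eq:split}. On an interior core $p'$ is an average of $g'$, so $|s_i'|\le Cw^{-3/2}$. If the core has length at most $w/M$, then $\|s_i\|\le CM^{-3/2}$ and we replace $s_i$ by $0$. Otherwise \eqref{eq:psup} gives $|p'|\le CM\sqrt{L/\rho_1}/w\le w^{-3/2}/M$ on the core, and we shrink $s_i$. On the end cores $|p'|\le C\sqrt L\,\rho_1^{-3/2}$, so we may shrink $s_0$ too.

\emph{Step 2: w.h.p.\ no knot is idle.} There are finitely many choices of $l$ and $(q_i)$, so fix one and put $\ell=3\rho_l$. The interior cores lie in disjoint intervals $I_1,\dots,I_r$ of the form $[j\rho_l,(j+3)\rho_l]\subset(0,k)$. For any such tuple of intervals, let $A$ consist of $0$, $k$ and their left endpoints, and let $S$ be the set of indices outside their union. Put
\[
G=\sup_{v\in V(A,\rho_l)}\tfrac12\ip{W\one_S}v^2 .
\]
For each $j$, one of $t_{j-1},t_j,t_{j+1}$ is attached or equals $0$ or $k$. So $\operatorname{dist}(t_j,A)\le\Delta_j+3\rho_l$. With \eqref{eq:psup} this shows that $p/\|p\|\in V(A,\rho_l)$ unless $p=0$. Also $\ip W{p\one_{S^c}}=o(1)$ by \eqref{eq:omega}. Therefore $Q(p)\le G+o(1)$.

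The variable $G$ is independent of the $Z_{q_i}(I_i)$. By Lemma~\ref{lem:anchor}, it satisfies the hypothesis of Lemma~\ref{lem:first} with $R=C(\log M)^C$. There are $O((k/\ell)^r)=O(M^{5r})$ tuples, so w.h.p.\ $G\le C\log M$ for all of them. By \eqref{eq:exp}, all the variables $X_i$ are at most $T_1$, except with probability $Ce^{-T_1}+o(1)$. Lemma~\ref{lem:first} with $y_0=\sqrt\lambda$, summed over the tuples, gives the bound $C(T_1)\lambda^Ce^{-\sqrt\lambda}\to0$. Since $T_1$ is arbitrary, w.h.p.\ every $T$-fit satisfies
\[
Q(g)\le Q(s_0)+\sum_{i=1}^ra_{q_i}(\ell)+\sqrt\lambda+o(1).
\]

Now take $r$ well-separated sections of $[k/4,3k/4]$, each of length $ck$, and divide them into intervals of length $\ell$. By \eqref{eq:exp} and independence, the $i$th section supports a member of $\G_{q_i}$ with gain at least $a_{q_i}(\ell)-O_\P(1)$. Add these $r$ functions to $s_0$. If $g$ has an idle knot, the sum belongs to $\G_{m-1}$, and so $Q_{m-1}^*\ge Q_m^*-\sqrt\lambda-O_\P(1)$. By Lemma~\ref{lem:more}, this has probability tending to zero.

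\emph{Step 3: the upper bound.} With no idle knots, $(q_i)$ is an allocation. By Lemma~\ref{lem:spikes}, the $i$th interior core lies inside a cell $J_{j_i}$, and $\mathbf j$ is admissible. Between consecutive cores $p$ is a single line. Extend these lines to the segments to obtain $\tilde p\in\mathcal P_{\mathbf j}$. The vectors $p$ and $\tilde p$ differ only on the $r$ cells, where both are $O(\sqrt{L/\rho_4})$ by \eqref{eq:affine}. So $\|p-\tilde p\|\le C\sqrt{L/M}$, and
\[
Q(p)=Q(\tilde p)+o(1)=D_k(\mathbf j)-\tfrac12\|\tilde p-\Pi_{\mathbf j}W\|^2+o(1).
\]
Together with \eqref{eq:split}, this gives \eqref{eq:add}. In particular $Q_m^*\le\max F+o(1)$.

\emph{Step 4: the lower bound.} Given $(\mathbf q,\mathbf j)$, choose $s_0,\dots,s_r$ with non-negative gains that are within $1/k$ of $\Gamma_{q_0}$ and of the $Z_{q_i}(J_{j_i})$. For $i\ge1$, let $C_i\subset J_{j_i}$ be the interval between the first and last knots of $s_i$. If $s_i=0$, or if (L) holds and $|C_i|\le w/M$, replace $s_i$ by $0$ and $C_i$ by $J_{j_i}$. This costs $o(1)$.

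Join the lines of $\Pi_{\mathbf j}W$ by linear interpolation across the $C_i$, and call the result $p$. Then $p+\sum s_i$ is continuous and has at most $m$ knots. As in Steps 1 and 3, $\|p-\Pi_{\mathbf j}W\|\le C\sqrt{L/M}$ and $\ip p{s_i}=o(1)$. Under (L) we also have $|p'|\le w^{-3/2}/M$, so shrinking applies. We obtain a member of $\G_m$ with gain $F(\mathbf q,\mathbf j)-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By \eqref{eq:contig}, it suffices to treat $\mu=0$. Let $(\mathbf q,\mathbf j)$ be associated with $g$ by Proposition~\ref{prop:add}, and put $\tau_i=j_i\rho_3/k$. That proposition gives the assertions about knots in (a).

\emph{Step 1: separation.} Put $X_i=Z_{q_i}(J_{j_i})-a_{q_i}(\rho_3)$. By Proposition~\ref{prop:add}, $F(\mathbf q,\mathbf j)\ge F(\mathbf q,\mathbf j')-T-o(1)$ for every admissible $\mathbf j'$. Choose $\mathbf j'$ from the best cells in $r$ well-separated sections, as above, and use $D_k\ge0$ and \eqref{eq:exp}. For large $T_1$, outside an event of arbitrarily small probability, every $T$-fit then has
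\[
\max_iX_i\le T_1,\qquad\sum_iX_i+D_k(\mathbf j)\ge-T_1 .
\]

Let $k\,\delta(\mathbf j)$ be the length of the shortest segment. L\'evy's modulus of continuity for Brownian motion and summation by parts give
\[
\max_I\|\Pi_IW\|^2/\log(ek/|I|)=O_\P(1),
\]
where $|I|$ counts the points of $I$. After enlarging $T_1$, we may therefore also assume that
\begin{equation}\label{eq:levy}
D_k(\mathbf j)\le T_1\log\{e/\delta(\mathbf j)\}\qquad\text{for all admissible }\mathbf j .
\end{equation}

For a fixed $\mathbf j$, let $S$ be the set of indices outside its cells and put $G=\frac12\|\Pi_{\mathbf j}(W\one_S)\|^2$. By \eqref{eq:affine} and \eqref{eq:omega}, $G=D_k(\mathbf j)+o(1)$ on $\Omega$. The variable $G$ is independent of $(X_i)$, and $2G$ is stochastically smaller than $\chi^2_{2r+2}$. By Lemma~\ref{lem:first}, a fixed $\mathbf j$ satisfies the inequalities above on $\Omega$ with probability at most
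\[
C(T_1)\,(\rho_3/k)^r\log^C\{e/\delta(\mathbf j)\}.
\]
At most $Cu(k/\rho_3)^r$ admissible tuples have $\delta(\mathbf j)\le u$. So the sum of $\log^{2C}\{e/\delta(\mathbf j)\}$ over all admissible tuples is $O((k/\rho_3)^r)$. At most $\{C\delta+o(1)\}(k/\rho_3)^r$ tuples violate the separation in (a). By the Cauchy--Schwarz inequality, their total probability is at most $C(T_1)\sqrt\delta+o(1)$. Taking $\delta$ small proves (a).

\emph{Step 2: the value at the query.} By (a), the index $(k+1)/2$ lies outside the $r$ cells and the end zones, so $g=\tilde p$ there. Its segment has length at least $\delta k$. Proposition~\ref{prop:add} gives $\|\tilde p-\Pi_{\mathbf j}W\|^2\le2T'+o(1)$, and \eqref{eq:affine} turns this into (b). By \eqref{eq:levy}, $\|\Pi_{\mathbf j}W\|\le C$, and \eqref{eq:affine} gives (c).

\emph{Step 3: no linear term.} Let $\alpha\le1$, so that $h_0$ is constant and subtracting it preserves $\F_m^{\rm plain}$. Take a $1$-fit over $\F_m^\infty$ and its functions $s_i$ from \eqref{eq:split}. Their sum vanishes on an interval. Expanding outwards from that interval writes it as a combination of $m$ functions $(t-t_j)_+$ or $(t_j-t)_+$, so it is a plain network. Its gain is at least $Q_m^*-1-D_k(\mathbf j)-o(1)$, which is $Q_m^*-O_\P(1)$ by (a) and \eqref{eq:levy}. Hence for large $T_2$, with probability arbitrarily close to one, every $T$-fit over $\F_m^{\rm plain}$ is a $T_2$-fit over $\F_m^\infty$. Parts (a) and (c) follow.
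\end{proof}

\section{Proofs for Section~\ref{sec:law}}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
For $r=0$ the result follows from Theorem~\ref{thm:rate}(b). Let $r\ge1$, and first take $\mu=0$.

\emph{Step 1: one variable for each cell.} Consider the cells with $\rho_4\le j\rho_3\le k-\rho_4$. If $m=3r$, the only allocation is $(0,3,\dots,3)$ and $\Gamma_0=0$; put $Z^{(j)}=Z_3(J_j)$. If $m\in\{4,5\}$, put
\[
Z^{(j)}=\max_{3\le q\le m}\{Z_q(J_j)+\Gamma_{m-q}\}.
\]
A unit vector with at most two knots lies in $V(\{0,k\},1)$, defined with two knots. So Lemma~\ref{lem:anchor} gives $0\le\Gamma_{m-q}\le C\lambda$ w.h.p. Given the noise in the two end zones, the $Z^{(j)}$ are independent and identically distributed, and Proposition~\ref{prop:tail} applies to them. Let $a$ be its centring. By Proposition~\ref{prop:add}, the tuple associated with $\hat g$ maximises
\begin{equation}\label{eq:finite}
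D_k(\mathbf j)+\sum_{i=1}^r\big(Z^{(j_i)}-a\big)
\end{equation}
over admissible $\mathbf j$, up to $o_\P(1)$.

\emph{Step 2: an independent Poisson limit.} By \eqref{eq:exp}, the point process of the pairs $(j\rho_3/k,\,Z^{(j)}-a)$ converges, on each set $(0,1)\times(y_0,\infty)$, to the Poisson process $\{(U_i,E_i)\}$. This holds conditionally on the end-zone noise, uniformly on the event $\Gamma_{m-q}\le C\lambda$.

Fix $y_0$. In each cell with $Z^{(j)}>a+y_0$, replace the noise at the interior indices by an independent draw from its conditional law given $Z^{(j)}\le a+y_0$. Given the end-zone noise, the modified vector is independent of the points above $y_0$. Only $O_\P(1)$ cells change. In each of them, the old partial sums are $O(\sqrt{\rho_3L})$ on $\Omega$. The new ones are $O_\P(\sqrt{\rho_3})$, since the conditioning event has probability tending to one. Both are $o_\P(\sqrt k)$, so $\mathsf Y_k$ changes by $o_\P(1)$ uniformly. Hence $\mathsf Y_k$ and the point process converge jointly, with independent limits.

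\emph{Step 3: the maximiser.} Call a tuple $\delta$-separated if it satisfies the separation in Theorem~\ref{thm:rate}(a). On such tuples, summation by parts expresses $D_k$ and the rescaled fitted lines as continuous functionals of $\mathsf Y_k$, up to a uniform $o_\P(1)$. They converge jointly to $D$ and $p_{\mathbf u}$. In particular $D_k=O_\P(1)$ uniformly on these tuples, so only the $O_\P(1)$ points above a level $-O_\P(1)$ can take part in a near-maximiser. Ties in \eqref{eq:pam} have probability zero, because the marks have continuous laws. Thus the maximum and the near-maximisers of \eqref{eq:finite} over $\delta$-separated tuples converge to those of \eqref{eq:pam}.

Let $V_\delta$ be the maximum of \eqref{eq:pam} over $\delta$-separated tuples. Given $\varepsilon$, take $\delta$ from Theorem~\ref{thm:rate}. Then $\hat\tau$ is $\delta$-separated with probability at least $1-\varepsilon$. By the portmanteau theorem, $\P(V_{\delta'}>V_\delta)\le\varepsilon$ for every $\delta'<\delta$. Almost surely, every tuple of Poisson points is $\delta'$-separated for some $\delta'>0$. Letting $\delta'\downarrow0$ and then $\varepsilon\downarrow0$ shows that \eqref{eq:pam} has a unique maximiser $\tau$ almost surely, and that $\hat\tau\Rightarrow\tau$ jointly with the other limits. Theorem~\ref{thm:rate}(b) gives the convergence of the error at $x$.

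\emph{Step 4: a non-zero signal.} By \eqref{eq:signal}, the log-likelihood ratio $\ip\mu W-\frac12\|\mu\|^2$ converges under $\mu=0$ to $\int\theta\,d\mathsf Y-\frac12\int\theta^2$, jointly with everything above. By Le Cam's third lemma, the limit law under $\mu$ is the null limit weighted by the exponential of this variable. By the Cameron--Martin theorem, the weighting adds the drift $\theta$ to $d\mathsf Y$. It leaves the Poisson process unchanged and independent of $\mathsf Y$.

\emph{Step 5: the posterior.} Let $r=1$ and condition on $\mathsf Y$. The points $(U_i,E_i+D(U_i))$ form a Poisson process with intensity $e^{D(u)}du\,e^{-y}dy$. It has a highest point almost surely, so $\int_0^1e^D<\infty$. The intensity is a product measure, so the location of the highest point has density proportional to $e^{D(u)}$. This is \eqref{eq:post}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:knn}]
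Each space of piecewise affine functions contains the constants. So $p_{\mathbf u}-\mathsf Y(1)$ and $D(\mathbf u)-\frac12\mathsf Y(1)^2$ are functions of the bridge $\mathsf Y(t)-t\mathsf Y(1)$. Hence $\xi=p_\tau(\frac12)-\mathsf Y(1)$ is a function of the bridge and the Poisson process, and is independent of $\mathsf Y(1)$.

For fixed $\mathbf u$, the variable $p_{\mathbf u}(\frac12)-\mathsf Y(1)$ is a non-degenerate Gaussian, because $p_{\mathbf u}(\frac12)$ uses only a proper subinterval of $[0,1]$. The tuples of Poisson points are countable and independent of $\mathsf Y$, so $\xi\ne0$ almost surely. If $\int\theta=0$, then $\mathsf Y(1)$ is standard normal, and $\P(|\mathsf Y(1)+c|\le t)<\P(|\mathsf Y(1)|\le t)$ for every $c\ne0$. Conditioning on $\xi$ completes the proof.
\end{proof}

\end{document}
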